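# Count the judges first: majority rounds beats majority judges when fair boxing judges err independently at a common rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boxing bout can be awarded on a majority of the judges' scorecards, as it is now, or on a majority of rounds, each decided by a majority of the judges. Simulations suggest that the second rule is more accurate. We give an exact comparison in the model of Baumann and Singleton (2024), where fair judges misread each round independently with a common probability below one half. We allow three or more rounds and any odd panel of three or more judges, and count a draw as half a win. If there are at least as many rounds as judges, the majority rounds rule is at least as accurate in every bout that has a deserving winner. For an odd number of rounds, this condition is also necessary. Between equally able boxers, the rule is strictly more accurate on average in every format. For such boxers it also uniquely minimises, among all rules that respect a unanimous panel, the expected effect of altering one score relative to the effect of truly winning one round.

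## 1. Introduction

Disputed decisions in combat sports regularly prompt calls to count the judges' scores differently. After the 1999 bout between Lennox Lewis and Evander Holyfield, a task force of US state attorneys general urged commissions to consider "consensus scoring" (see Algranati and Cork, 2000; Berthet, 2024). Whether it would pick the right winner more often is hard to learn from data. Berthet (2024) finds that it would have changed 102 of 4,129 decisions in mixed martial arts, but the deserving winners of those bouts are not observed.

Baumann and Singleton (2024) study the reform in a model where the deserving winner is well defined. They call the current system the *majority judges rule* and the reform the *majority rounds rule*. For three rounds and three judges, they show that the reform raises the stake a partisan judge needs before helping a trailing boxer. They also observe, by simulating twelve rounds and three judges at one error rate, that it is more accurate when nobody is partisan. This second claim is essential to the case for reform, because a new rule would apply to honestly judged bouts too.

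This paper determines when that claim holds. We keep their assumption that fair judges err independently at a common rate, and we count a draw as half a win. For $N\ge3$ rounds and an odd number $J\ge3$ of judges, we prove three results, none of them asymptotic.

1. If $N\ge J$, majority rounds is at least as accurate as majority judges for **every** true margin of victory. It is strictly more accurate unless $N=J$ and one boxer truly won every round. For odd $N$, this dominance fails whenever $N<J$.
2. Between equally able boxers, majority rounds is strictly more accurate on average for **all** $N$ and $J$.
3. For such boxers, among **all** rules that respect a unanimous panel, majority rounds uniquely minimises exposure to a single altered score per unit of responsiveness to true performance.

That the two orders of aggregation can disagree is Ostrogorski's paradox (Rae and Daudt, 1976). Their accuracy has been compared when the verdict is a conjunction or disjunction of premises, and there the ranking depends on the true state (Grofman, 1985; List, 2005; Bovens and Rabinowicz, 2006). Our first result shows that, when the verdict is a majority of premises, one order can be better in every state.

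The closest mathematical work concerns indirect majority systems (Boland, Proschan and Tong, 1989; Berg, 1997; Böttcher and Kernell, 2021). A *shutout*, in which one boxer truly wins every round, is that literature's comparison of many small groups with a few large ones. We prove this case along the way but claim no priority for it. Our subject is contested bouts, where some rounds point towards the wrong winner and taking majorities within rounds reinforces those rounds as well.

The third result extends the case for middlemost aggregation (Balinski and Laraki, 2007) to a table of rounds and judges. It is in the spirit of Hampel's (1974) observation that the median minimises gross-error sensitivity. Our proofs use the classical method of comparing distributions by counting crossings (van Zwet, 1964; Karlin, 1968).

Section 2 sets out the model. Section 3 states the results, sketches their proofs and discusses their limits. The Appendix gives the full proofs.

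## 2. The Model

Blue and Red box for $N\ge3$ rounds before $J=2\ell+1\ge3$ judges. Round $t$ has a true result $\tau_t$, equal to $+1$ if Blue won it and $-1$ otherwise. The true margin is $T=\sum_t\tau_t$. If $T\ne0$, its sign identifies the *deserving* boxer. The boxers are *equally able* if the $\tau_t$ are independent fair coin tosses.

Judge $j$ gives round $t$ a score $s_{t,j}\in\{\pm1\}$. Fair judges report what they see. Given $\tau$, their scores are independent, and each differs from $\tau_t$ with probability $\alpha\in(0,\frac12)$. We write $\rho=1-2\alpha$.

A verdict is $+1$ for Blue, $-1$ for Red, or $0$ for a draw.

- Under **majority rounds**, the verdict is $\operatorname{sgn}\sum_t\operatorname{sgn}\sum_j s_{t,j}$.
- Under **majority judges**, judge $j$'s card goes to $\operatorname{sgn}\sum_t s_{t,j}$. A boxer who takes more than half of the $J$ cards wins. Otherwise the bout is drawn.

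The *accuracy* of a rule is the expectation of its verdict multiplied by $\operatorname{sgn}T$. This is the probability that the deserving boxer wins, less the probability that they lose, which we call a robbery. It ranks rules as if a draw were half a win. For odd $N$ there are no draws, so higher accuracy means exactly a lower probability of a robbery.

## 3. Analysis, Results, and Discussion

For $\nu\ge-\frac12$, define

$$M_\nu(x)=a_\nu\int_0^x(1-z^2)^\nu\,dz, \tag{1}$$

where $a_\nu$ is chosen so that $M_\nu(1)=1$. For an integer $\nu$, this is the familiar formula for the expected majority of $2\nu+1$ independent signs with mean $x$.

By symmetry, suppose that $T>0$. Let $y(x)=\mathbb E\operatorname{sgn}\sum_t\xi_t$, where the $\xi_t$ are independent signs with means $\tau_tx$. Conditional on $\tau$, Appendix B shows that

$$\text{accuracy of majority rounds}=y(M_\ell(\rho)),\qquad \text{accuracy of majority judges}\le M_\ell(y(\rho)), \tag{2}$$

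with equality for odd $N$. We must therefore compare two orders of composing the same functions. The comparison is delicate, since the two compositions agree to first order at $\rho=0$.

**Proposition 1.** *Let $N\ge3$, let $J\ge3$ be odd, and let all judges be fair with $\alpha\in(0,\frac12)$. Condition on any $\tau$ with $T\neq0$.*

*(i) If $N\ge J$, majority rounds is strictly more accurate than majority judges, except that they are equally accurate when $N=J=|T|$.*

*(ii) If $|T|\le2$, majority rounds is strictly more accurate for all such $N$ and $J$.*

*(iii) If $N<J$, $N$ is odd and $|T|=N$, majority judges is strictly more accurate.*

*Sketch of Proof:* Call an increasing bijection $G$ of $[0,1]$ *favourable* if $G\circ M_\ell\ge M_\ell\circ G$. By varying $\nu$ continuously in (1), we construct a family of favourable maps. An explicit formula for $y'$ shows that, in a contested bout covered by (i) or (ii), $y$ crosses some member $G$ of the family at $\rho$ and stays above it afterwards. Since $M_\ell(\rho)>\rho$,

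$$y(M_\ell(\rho))>G(M_\ell(\rho))\ge M_\ell(G(\rho))=M_\ell(y(\rho)).$$

In a shutout, $y$ is itself one of the maps (1). See Appendices A and B. ∎

Part (i) covers every bout of three or more rounds before three judges. Because it is conditional on $\tau$, it also allows unequal ability and any dependence between the true results of the rounds. Part (iii) shows that three rounds before five judges, as in Olympic boxing, is different. The exception is nevertheless outweighed when the boxers are evenly matched.

**Proposition 2.** *Let $N\ge3$, let $J\ge3$ be odd, and let all judges be fair with $\alpha\in(0,\frac12)$. Between equally able boxers, majority rounds is strictly more accurate than majority judges.*

*Sketch of Proof:* By Jensen's inequality, we can replace $y$ by its average over nonzero margins. This average crosses some $M_\nu$ with a negative index from below at $\rho$, and those maps are also favourable. See Appendix C. ∎

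Table 1 illustrates both propositions. It is calculated from (2), using $y(x)=(x+x^3)/2$ for a true score of 2–1 and $y=M_1$ for 3–0.

**Table 1.** Probability of a robbery in a three-round bout with fair judges and $\alpha=0.1$

| Judges | Rule | True score 2–1 | True score 3–0 | Equally able boxers |
|---|---|---|---|---|
| 3 | Majority judges | 7.86% | 0.231% | 5.95% |
| 3 | Majority rounds | 5.37% | 0.231% | 4.08% |
| 5 | Majority judges | 3.87% | 0.0210% | 2.90% |
| 5 | Majority rounds | 1.69% | 0.0219% | 1.27% |

We next compare majority rounds with every other way of scoring. A *rule* is any function $F:\{\pm1\}^{N\times J}\to[-1,1]$ giving the expected verdict, so lotteries are allowed. It *respects a unanimous panel* if, whenever all the judges submit identical cards, it returns the result on that card.

Let $D_{t,j}F$ be half the change in $F$ when $s_{t,j}$ moves from $-1$ to $+1$. With equally able boxers and fair scores, define the *exposure* and *responsiveness* of $F$ by

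$$\mathcal E(F)=\sum_{t,j}\mathbb E\,|D_{t,j}F|,\qquad \mathcal R(F)=\sum_t\frac{\mathbb E[F\mid\tau_t=1]-\mathbb E[F\mid\tau_t=-1]}{2}.$$

For a rule without draws or lotteries, exposure is the expected number of scores whose individual reversal would change the winner. Responsiveness adds up, over the rounds, how much truly winning a round raises a boxer's chance of victory. A coin toss has no exposure but also no responsiveness, so the relevant quantity is their ratio.

**Proposition 3.** *With equally able boxers, fair scores and $\alpha\in(0,\frac12)$, every rule satisfies*

$$\mathcal E(F)\ \ge\ \frac{M_\ell'(\rho)}{M_\ell(\rho)}\,\mathcal R(F).$$

*Equality holds if and only if $F$ is a nondecreasing function of the $N$ round-by-round majorities. Majority rounds is the only rule that attains equality and respects a unanimous panel.*

*Sketch of Proof:* Both quantities are sums over the situations in which one score matters. A situation contributes least exposure per unit of responsiveness when the other judges split evenly on that round. See Appendix D. ∎

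Proposition 1 also complements the deterrence result of Baumann and Singleton (2024). Suppose that $N\ge J$, that Red deserves to win, and that a judge who favours Blue is deterred under majority rounds. Any rounds that this judge gifts to Blue under majority judges can only hurt Red. The reform therefore leaves Red at least as well off, whether or not the judge is deterred under the current rule.

The results have two limits. First, the common error rate matters. If $N=J=3$ and two rounds of a shutout are scored at random, the accuracies are $M_1(\rho)/2$ under majority rounds and the larger $M_1(\rho/2)$ under majority judges.

Second, exposure concerns one altered score, and does not describe a judge who ignores backlash altogether. If one of three judges gives Blue every round against an equally able opponent, Blue takes each round with probability $\frac12+\alpha(1-\alpha)$. Blue then wins almost all sufficiently long bouts under majority rounds.

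# Appendix

## Appendix A. Favourable maps

Throughout, $x\in(0,1)$, $u=1-x^2$ and $L=-\log u$. Primes denote derivatives in $x$.

We use Descartes' rule of signs in its order-preserving form (Karlin, 1968, Chapter 5). Suppose a series $\sum_{n\ge-1}d_nx^{2n}$ converges on $(0,1)$ and takes an alternating pattern of strict signs at increasing points. Then that pattern occurs, in the same order, as a subsequence of its coefficients.

### A.1 The effect of enlarging a majority

Define

$$\lambda_\nu=\partial_\nu\log a_\nu>0,\qquad w_\nu=\frac{\partial_\nu M_\nu}{M_\nu'},\qquad q=xu,\qquad v_\nu=w_\nu+\tfrac12\lambda_\nu q .$$

Differentiating (1) in $\nu$ gives

$$(u^\nu w_\nu)'=u^\nu(\lambda_\nu-L),\qquad u^\nu w_\nu\to0\ \text{ as }x\to0\text{ or }x\to1. \tag{A.1}$$

Hence $w_\nu$ is positive and analytic on $(0,1)$, and $w_\nu\sim\lambda_\nu x$ at $0$.

**Lemma A1.** *(a) If $\nu>\mu\ge-\frac12$, then $(w_\nu/w_\mu)'>0$. (b) If $\mu,\nu\ge0$, then $w_\mu/q$ and $w_\mu/v_\nu$ are nondecreasing.*

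*Proof.* Put $E_\nu=xw_\nu/u$. For constants $A,B,C$, let

$$H=\frac{u^{\nu+1}}{x}\,\big(E_\nu-AL-B-Cx^2\big).$$

Then $H\to0$ at $1$, and also at $0$ if $B=0$. Using (A.1) and $L=\sum_{n\ge1}x^{2n}/n$, we obtain

$$u^{-\nu}H'=\frac{B}{x^2}+d_0+\sum_{n\ge1}d_nx^{2n},\qquad nd_n=A\Big(2\nu+2-\frac1{n+1}\Big)-1+(2\nu+3)C\,\mathbf 1_{n=1}\quad(n\ge1). \tag{A.2}$$

The value of $d_0$ will not matter.

*Step 1.* Let $B=0$, $A>0$ and $C\le0$. Then $nd_n$ increases for $n\ge1$, so the coefficients do not contain the pattern $(-,+,-)$. Neither does $H'$. Since $H$ vanishes at both ends, it cannot be negative and later positive.

Taking $C=0$ and varying $A$ shows that $E_\nu/L$ is nonincreasing. In particular, $E_\nu\le\lambda_\nu L$. The ratio

$$\frac{E_\nu+\lambda_\nu x^2/2}{L+x^2/2} \tag{A.3}$$

therefore takes values in $(0,\lambda_\nu]$. For $A$ in that range, the ratio minus $A$ has the sign of $H$ with $C=(A-\lambda_\nu)/2\le0$. So (A.3) is also nonincreasing.

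*Step 2.* We show that $E_\nu$ is a strictly concave function of $L$. If it were not concave, some $E_\nu-AL-B$ would take the signs $(+,-,+)$. This is impossible for $B\le0$, because $(E_\nu-AL-B)/L$ is then nonincreasing by Step 1.

If $B>0$, take $C=0$. Then $H\to-\infty$ at $0$, so $H'$ would take the signs $(+,-,+,-)$. The last two signs would have to occur among the $d_n$ with $n\ge1$. But $nd_n$ increases when $A>0$, and is always negative when $A\le0$. So $E_\nu$ is concave.

If it were affine on an interval, analyticity would give $E_\nu=\lambda_\nu L$ everywhere. All the $d_n$ would then vanish for $A=\lambda_\nu$ and $B=C=0$, contrary to (A.2).

*Step 3.* For (a), fix $x_0$, and put $A=w_\nu(x_0)/w_\mu(x_0)$ and $h=w_\nu-Aw_\mu$. By (A.1),

$$u^{-\nu}(u^\nu h)'=\lambda_\nu-A\lambda_\mu-(1-A)L+2A(\nu-\mu)E_\mu ,$$

which is strictly concave in $L$. Since $u^\nu h$ vanishes at $0$, $x_0$ and $1$, this expression has a zero on each side of $x_0$. It is therefore positive at $x_0$. Thus $h'(x_0)>0$, which proves (a).

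*Step 4.* Take $\nu=0$, $B=0$, $C=A/2$ and $0<A\le\frac12$. Then $d_n<0$ for $n\ge2$, so $H'$ cannot take the signs $(+,-,+)$. Hence $H$ cannot be positive and later negative.

Integrating (A.1) gives $w_0=(1-x)L+2\log(1+x)-2x\log2$. It follows that

$$E_0-\tfrac12L-\tfrac14x^2\to\log2-\tfrac34<0\quad\text{as }x\to1.$$

So $H\le0$ throughout when $A=\frac12$. Thus $E_0/(L+x^2/2)$ takes values in $(0,\frac12]$, and varying $A$ shows that it is nondecreasing. By (a), $E_\mu/(L+x^2/2)$ is nondecreasing for every $\mu\ge0$.

Multiplying this last ratio by the increasing function $L/x^2+\frac12$ gives $w_\mu/q$. Dividing it by (A.3) gives $w_\mu/v_\nu$. This proves (b). ∎

### A.2 Constructing favourable maps

**Lemma A2.** *Let $V_\kappa(z)$ be positive and smooth for $z\in(0,1)$ and $\kappa$ in a compact interval of positive length. Suppose that solutions of $dz/d\kappa=-V_\kappa(z)$ stay in $(0,1)$, and let $\chi$ send their initial values to their final values. Let $n\ge1$.*

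*If $(w_\mu/V_\kappa)'\ge0$ for all $\mu\in(0,n)$ and all $\kappa$, then $\chi\circ M_n\ge M_n\circ\chi$. If all these derivatives are strictly negative, then $\chi\circ M_n<M_n\circ\chi$ on $(0,1)$.*

*Proof.* Fix $V=V_\kappa$ and $x$. Put $z_\mu=M_\mu^{-1}(M_n(x))$, so that $dz_\mu/d\mu=-w_\mu(z_\mu)$. Since $\partial_\mu M_\mu'=(w_\mu M_\mu')'$,

$$\frac{d}{d\mu}\log\big[M_\mu'(z_\mu)V(z_\mu)\big]=\Big(w_\mu'-\frac{w_\mu V'}{V}\Big)(z_\mu)=V(z_\mu)\Big(\frac{w_\mu}{V}\Big)'(z_\mu).$$

Under the first hypothesis, integrating from $0$ to $n$ gives $M_n'(x)V(x)\ge V(M_n(x))$. So if $z(\kappa)$ solves the differential equation, then

$$\frac{d}{d\kappa}M_n(z)\le-V_\kappa(M_n(z)).$$

The comparison theorem for scalar differential equations gives $M_n\circ\chi\le\chi\circ M_n$. Under the second hypothesis, each inequality is reversed and strict. ∎

Recall that $G$ is favourable if $G\circ M_\ell\ge M_\ell\circ G$. Compositions of favourable maps are favourable. For $c>0$, let

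$$R_c(x)=\frac{cx}{\sqrt{1-(1-c^2)x^2}} .$$

In the coordinate $\sigma=\log(x/\sqrt u)$, for which $dx/d\sigma=q$, the map $R_c$ is translation by $\log c$.

**Lemma A3.** *For any integer $\ell\ge1$, the following maps are favourable:*

*(a) $M_\nu$, for $-\frac12\le\nu\le0$ and for $\nu\ge\ell$, with strict inequality on $(0,1)$ if $\nu>\ell$;*

*(b) $R_c$, for $c\le1$;*

*(c) $M_m\circ R_c$, for $1\le m<\ell$ and $c^2\le a_m/a_\ell$.*

*Proof.* The equation $dz/d\kappa=-w_\kappa(z)$ keeps $M_\kappa(z)$ constant. Its solution map over $[\kappa_0,\kappa_1]$ is therefore $M_{\kappa_1}^{-1}\circ M_{\kappa_0}$.

(a) The cases $\nu=0$ and $\nu=\ell$ are trivial. For $\nu<0$, apply Lemmas A1(a) and A2 with $n=\ell$ and $V_\kappa=w_\kappa$ on $[\nu,0]$, where $\chi=M_\nu$.

For $\nu>\ell$, apply them on $[\ell,\nu]$. The derivatives are now strictly negative, so

$$M_\nu^{-1}\circ M_\ell\circ M_\ell<M_\ell\circ M_\nu^{-1}\circ M_\ell .$$

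Cancelling the rightmost $M_\ell$ and rearranging gives $M_\ell\circ M_\nu<M_\nu\circ M_\ell$.

(b) For $c<1$, apply Lemmas A1(b) and A2 with $n=\ell$ and $V_\kappa=q$ on an interval of length $\log(1/c)$.

(c) By (b), it suffices to treat $c^2=a_m/a_\ell$. Write $R=R_c$. Let $\eta=M_\ell^{-1}\circ M_m$ and $\chi$ be the solution maps over $[m,\ell]$ for $w_\kappa$ and $v_\kappa$, respectively. In the coordinate $\sigma$, the two equations are

$$\frac{d\sigma}{d\kappa}=-\omega_\kappa(\sigma)\qquad\text{and}\qquad\frac{d\sigma}{d\kappa}=-\omega_\kappa(\sigma)-\tfrac12\lambda_\kappa ,$$

where $\omega_\kappa=w_\kappa/q$. This function is positive and nondecreasing by Lemma A1(b), so solutions exist on the whole interval.

Put $\Gamma(\kappa)=\frac12\log(a_\kappa/a_m)$. Its derivative is $\lambda_\kappa/2$, and $R$ is translation by $-\Gamma(\ell)$. Let $\sigma(\kappa)$ solve the second equation, and set

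$$\sigma^+=\sigma+\Gamma(\kappa),\qquad \sigma^-=\sigma+\Gamma(\kappa)-\Gamma(\ell).$$

Both have derivative $-\omega_\kappa(\sigma)$, and $\sigma^-\le\sigma\le\sigma^+$. Hence $\sigma^+$ is a supersolution of the first equation and $\sigma^-$ is a subsolution. Comparing final values gives

$$R\circ\eta\ \le\ \chi\ \le\ \eta\circ R.$$

Lemmas A1(b) and A2, with $n=m$, give $\chi\circ M_m\ge M_m\circ\chi$. Therefore

$$\eta\circ R\circ M_m\ \ge\ \chi\circ M_m\ \ge\ M_m\circ\chi\ \ge\ M_m\circ R\circ\eta .$$

Put $G=M_m\circ R$, substitute for $\eta$, and cancel the rightmost $M_m$. We obtain $M_\ell^{-1}\circ G\ge G\circ M_\ell^{-1}$, which says that $G$ is favourable. ∎

### A.3 A crossing argument

Call a function on $(0,1)$ *single-peaked* if it strictly increases and then strictly decreases, where either part may be empty.

**Lemma A4.** *Let $Y$ and $G$ be increasing bijections of $[0,1]$ with positive derivatives on $(0,1)$. Suppose that $Y'/G'$ is single-peaked and that $Y(\rho)=G(\rho)$ for some $\rho\in(0,1)$. Then $Y'/G'$ is not monotone, and its limits at both ends are below $1$. If $G$ is also favourable, then $Y(M_\ell(\rho))>M_\ell(Y(\rho))$.*

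*Proof.* By Rolle's theorem, $Y'/G'=1$ at two points $x_1<\rho<x_2$. The ratio therefore exceeds $1$ between them and falls away from $1$ on either side, which gives the first claims. It also follows that $Y-G$ rises from zero at $\rho$ and then falls to zero at $1$. So $Y>G$ on $(\rho,1)$. Since $\rho<M_\ell(\rho)<1$,

$$Y(M_\ell(\rho))>G(M_\ell(\rho))\ge M_\ell(G(\rho))=M_\ell(Y(\rho)).\qquad∎$$

## Appendix B. Full proof of Proposition 1

Let $\varepsilon=0$ for odd $N$ and $\varepsilon=1$ for even $N$. Assume that $T>0$, and let Red have truly won $b$ rounds. Write

$$T=2m+1+\varepsilon,\qquad N=T+2b .$$

Then $N\ge J$ if and only if $m+b\ge\ell$.

### B.1 The accuracy of one scorecard

Write $y_b$ for $y$, holding $T$ fixed. Put $p=m+\frac32$ and $r=m+\frac12+\varepsilon$, and let $(z)_i=z(z+1)\cdots(z+i-1)$.

**Lemma B1.** *We have $y_0=M_m$, and $y_b<M_m$ on $(0,1)$ for $b\ge1$. Moreover, $y_b'=a_mu^m\,\Pi(x^2)$, where*

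$$\Pi(X)=\sum_{i=0}^b\pi_iX^i,\qquad \pi_i=\binom bi\frac{(p)_i\,(r)_{b-i}}{(m+1+\varepsilon)_b},\qquad \Pi(1)=\prod_{n=m}^{m+b-1}\Big(1+\frac{m+1}{n+1+\varepsilon}\Big).$$

*Proof.* For odd $N$, $y_0=M_m$ is immediate. For even $N$, the sign of the sum is the average of the $N$ majorities obtained by omitting one term, so again $y_0=M_m$.

Let $W=\sum_t\xi_t$ and $\Delta=\Pr(W=1+\varepsilon)-\Pr(W=-1-\varepsilon)$. Add one round truly won by each boxer. This changes $W$ by $+2$ or $-2$, each with probability $u/4$, and otherwise leaves it unchanged. Hence

$$y_{b+1}-y_b=-\frac{u\,\Delta}{2(1+\varepsilon)} .$$

Since $y_b$ is multilinear in the means $\tau_tx$, we also have

$$xy_b'=\frac12\sum_t\mathbb E\big[\operatorname{sgn}W-\operatorname{sgn}(W-2\xi_t)\big]=\frac{(N+1+\varepsilon)\,\Delta}{2(1+\varepsilon)} .$$

For the last equality, at $W=1+\varepsilon$ each of the $(N+1+\varepsilon)/2$ positive signs contributes $1/(1+\varepsilon)$. The case $W=-1-\varepsilon$ is symmetric, and the contributions at $W=0$ cancel. Combining the two identities,

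$$y_{b+1}=y_b-\frac{q\,y_b'}{2(m+b+1+\varepsilon)} . \tag{B.1}$$

The function $qy_b'$ obeys the same recursion. The functions $\phi_i=x^{2i+1}u^{m+1}$ satisfy

$$q\phi_i'=(2i+1)\phi_i-2(p+i)\phi_{i+1}.$$

So if $qy_b'=a_m\sum_i\pi_i\phi_i$, the coefficients $\pi_i^+$ for $b+1$ satisfy

$$(m+b+1+\varepsilon)\,\pi_i^+=(r+b-i)\,\pi_i+(p+i-1)\,\pi_{i-1}.$$

The formula for $\pi_i$ follows by induction and Pascal's rule. Summing over $i$ gives the formula for $\Pi(1)$. In particular $y_b'>0$, so (B.1) gives $y_{b+1}<y_b$. ∎

### B.2 The accuracy of the two rules

Given $\tau$, the round majorities are independent with means $\tau_tM_\ell(\rho)$. So majority rounds has accuracy $y(M_\ell(\rho))$.

Let $\delta$ be the probability that one card is tied, and write $y=y(\rho)>0$. A card goes to Blue with probability $(1+y-\delta)/2$ and to Red with probability $(1-y-\delta)/2$. So majority judges has accuracy

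$$\frac{M_\ell(y-\delta)+M_\ell(y+\delta)}2=M_\ell(y)-\frac12\int_0^\delta\big[M_\ell'(y-z)-M_\ell'(y+z)\big]\,dz .$$

The integrand is positive, because $|y-z|<y+z\le1$. This proves (2), with equality for odd $N$ and strict inequality for even $N$.

### B.3 Contested bouts

Let $b\ge1$. Since $0<y(\rho)<M_m(\rho)$, there is a $c\in(0,1)$ for which $G=M_m\circ R_c$ satisfies $G(\rho)=y(\rho)$. Put $\beta=1-c^2$ and $X=x^2$. Then

$$G'=a_m\,c\,u^m(1-\beta X)^{-p},\qquad \frac{y'}{G'}=\frac{\Pi(X)(1-\beta X)^p}{c}.$$

The derivative of this ratio has the sign of

$$\sum_{i=0}^{b-1}(p+i)\,\pi_i\Big[\frac{b-i}{b-i+r-1}-\beta\Big]X^i\ -\ \beta(p+b)\pi_bX^b .$$

If $r\ge\frac32$, the fraction decreases with $i$. If $r=\frac12$, it always exceeds $1$. In both cases every positive coefficient precedes every negative one, so $y'/G'$ is single-peaked. By Lemma A4 and (2), it remains to show that $G$ is favourable.

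If $m=0$, this is Lemma A3(b), whatever the value of $\ell$. That proves (ii), since $T\le2$ and $N\ge3$ imply $b\ge1$. If $m\ge\ell$, then $G$ is a composition of favourable maps.

Suppose finally that $1\le m<\ell\le m+b$. By Lemma A4, the limit of $y'/G'$ at $1$ satisfies

$$\Pi(1)\,c^{2m+2}<1. \tag{B.2}$$

Integration by parts in (1) gives $a_n/a_{n+1}=1-\frac1{2n+3}$. For $n\ge m$, Bernoulli's inequality then gives

$$\Big(\frac{a_{n+1}}{a_n}\Big)^{m+1}\le\Big(1-\frac{m+1}{2n+3}\Big)^{-1}=1+\frac{m+1}{2n+2-m}\le1+\frac{m+1}{n+1+\varepsilon}.$$

Multiplying over $n=m,\dots,\ell-1$ and using $\ell\le m+b$, we obtain $(a_\ell/a_m)^{m+1}\le\Pi(1)$. With (B.2), this gives $c^2<a_m/a_\ell$. So $G$ is favourable by Lemma A3(c).

### B.4 Shutouts

Let $b=0$, so that $y=M_m$. If $N\ge J$, then $m\ge\ell$. For $m>\ell$, Lemma A3(a) shows that majority rounds is strictly more accurate. For $m=\ell$, the two compositions in (2) coincide. Section B.2 then gives equal accuracy if $N=J$, and a strict advantage if $N=J+1$. This completes (i).

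If $N<J$ and $N$ is odd, then $1\le m<\ell$. Lemma A3(a), with the roles of $m$ and $\ell$ exchanged, gives $M_\ell(M_m(\rho))>M_m(M_\ell(\rho))$. Since (2) holds with equality, this proves (iii). ∎

## Appendix C. Full proof of Proposition 2

Write $N=2k+1+\varepsilon$, with $\varepsilon$ as above and $k\ge1$. Let $Y$ be the average of the functions $y$ over the distribution of $|T|$, conditional on $T\ne0$. Bouts with $T=0$ contribute nothing to accuracy. By (2) and the concavity of $M_\ell$ on $[0,1]$, it suffices to prove that

$$Y(M_\ell(\rho))>M_\ell(Y(\rho)). \tag{C.1}$$

Let $f(\tau)=\operatorname{sgn}\sum_t\tau_t$ have Fourier–Walsh coefficients $\hat f(I)$. Then

$$\Pr(T\ne0)\,Y(x)=\mathbb E[f(\tau)f(\xi)]=\sum_I\hat f(I)^2x^{|I|}.$$

For the majority of $2n+1$ signs, the coefficients of even order vanish, and those of order $2i+1$ have absolute value

$$4^{-n}\binom{2n}{n}\binom ni\Big/\binom{2n}{2i}$$

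(O'Donnell, 2014, Theorem 5.19). The sign of a sum of $2n$ terms is this majority averaged over its last input, so it has the same coefficients on subsets of the remaining inputs. Taking $n=k+\varepsilon$, we obtain

$$Y'=\sum_{i=0}^k\theta_ix^{2i},\qquad\theta_i>0,\qquad\frac{\theta_{i+1}}{\theta_i}=\frac{(i+\frac12)(k-i)}{(i+1)(k-i+\varepsilon-\frac12)} .$$

Let $-\frac12\le\nu<0$ and $X=x^2$. The derivative of $Y'/M_\nu'$ has the sign of

$$\sum_{i=0}^{k-1}\theta_i\Big[\nu+\frac12+\frac{(i+\frac12)(\frac12-\varepsilon)}{k-i+\varepsilon-\frac12}\Big]X^i\ -\ (k-\nu)\theta_kX^k . \tag{C.2}$$

The brackets are all positive if $\varepsilon=0$, and they decrease with $i$ if $\varepsilon=1$. So $Y'/M_\nu'$ is single-peaked.

We claim that $M_{-1/2}<Y<M_0$ on $(0,1)$. The upper bound holds because $Y$ is a convex combination of odd powers with positive weight on $x^3$.

The lower bound holds near $1$, where the derivative of $M_{-1/2}(x)=\frac2\pi\arcsin x$ tends to infinity. If it failed elsewhere, the two functions would meet inside $(0,1)$, and Lemma A4 would apply. For $\varepsilon=1$ this is impossible, since (C.2) with $\nu=-\frac12$ shows that the ratio of derivatives is decreasing. For $\varepsilon=0$ it is impossible because Wallis's inequality gives

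$$Y'(0)=(2k+1)\binom{2k}{k}^2\,16^{-k}>\frac2\pi=M_{-1/2}'(0).$$

By continuity, $Y(\rho)=M_\nu(\rho)$ for some $\nu\in(-\frac12,0)$. This $M_\nu$ is favourable by Lemma A3(a), so Lemma A4 gives (C.1). ∎

## Appendix D. Full proof of Proposition 3

Fix a round $t$ and condition on the scores in all other rounds, which are independent of round $t$. Then $F$ becomes a function $g$ on $\{\pm1\}^J$.

An *edge* $e$ consists of one judge together with the scores of the other $2\ell$ judges. Let $n(e)$ be the number of those scores that favour Blue. Let $D_e$ be half the change in $g$ when the chosen judge moves from Red to Blue.

If the scores are independent with mean $z$, the other judges give the scores specified by $e$ with probability

$$P_e(z)=4^{-\ell}(1+z)^{n(e)}(1-z)^{2\ell-n(e)}.$$

By multilinearity, the derivative of $\mathbb E\,g$ in $z$ is $\sum_eD_eP_e(z)$. This is the Margulis–Russo formula. Put

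$$\bar P_e(z)=\frac{P_e(z)+P_e(-z)}2=4^{-\ell}(1-z^2)^\ell\cosh\!\big(2(n(e)-\ell)\operatorname{artanh}z\big).$$

The conditional contributions of round $t$ to exposure and to responsiveness are, respectively,

$$\sum_e|D_e|\,\bar P_e(\rho)\qquad\text{and}\qquad\sum_eD_e\int_0^\rho\bar P_e(z)\,dz .$$

The hyperbolic cosine is nondecreasing in $z\ge0$, so

$$\int_0^\rho\bar P_e(z)\,dz\le\frac{M_\ell(\rho)}{M_\ell'(\rho)}\,\bar P_e(\rho),$$

with equality exactly when $n(e)=\ell$. Averaging over the other rounds and summing over $t$ proves the inequality.

Every table of scores has positive probability. Equality therefore holds exactly when, for every round and all scores in the other rounds, $D_e=0$ if $n(e)\ne\ell$ and $D_e\ge0$ if $n(e)=\ell$. The score vectors with a Blue majority are connected by edges of the first kind, as are those with a Red majority. So equality holds exactly when $F$ is a nondecreasing function of the round majorities.

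Such a rule is determined by its values on identical cards. If it respects a unanimous panel, it is majority rounds. ∎
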